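\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REV}{\mathrm{REV}}

\title{Optimal moment information for robust stocking and pricing with heavy-tailed demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurate distribution-free bounds can be when the $k$ known moments are expectations of optimally chosen functions. We do so for every two-stage linear program with random right-hand side. Each such program has an integer order $m$, which exceeds neither the number of first-stage decisions nor the number of random variables. If $m=0$, finitely many moments determine the expected cost. Otherwise the smallest possible gap between the tight upper and lower bounds is $\Theta(k^{-1/2-1/m})$, and under a nondegeneracy condition so is the minimax regret. The exponent exceeds the Monte Carlo exponent $1/2$ in every dimension, and it is unchanged when demand has only a finite $p$th moment with $p>1$. Familiar moments do much worse: $k$ power deviations leave a single newsvendor with regret $\Omega(1/\log k)$. For monopoly pricing, the best approximation ratio attainable with $k$ moments is $1+\Theta(1/k)$.
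\end{abstract}

\section{Introduction}
Suppose a newsvendor is told the expectations of a few functions of the demand $X$, and nothing else. Scarf \cite{scarf} took these to be $\E(X)$ and $\E(X^2)$, and found the best order quantity against the worst compatible distribution. Kleer, van Leeuwaarden and Verseveldt \cite{klv} replaced the square by a general convex dispersion function. Their leading example is the power deviation $|x-\mu|^p$, which permits infinite variance when $p<2$. They wanted to understand how such information affects robust bounds and decisions, and they proposed additional moment constraints as a next step.

Once the moment functions are free, one can ask which functions should be used, and how much the best ones are worth. We answer this for all costs
\begin{equation}\label{cost}
c(q,x)=\max_{1\le i\le I}\ell_i(q,x),\qquad q\in\R^n,\ x\in\R^d,
\end{equation}
with $\ell_i$ affine, $q$ the decision and $x$ the demand. By duality, these are the costs of two-stage linear programs with random right-hand side. They include newsvendor networks \cite{vmr}, transshipment models and appointment scheduling.

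Any $k$ moments give a tight upper and a tight lower bound on $\E(c(q,X))$. Let $W_k$ be the worst-case gap between these bounds, for the best choice of $k$ functions. We attach an integer $m\le\min\{n,d\}$ to the cost and prove that $W_k=0$ for large $k$ if $m=0$, and that otherwise
\begin{equation}\label{main}
W_k=\Theta\bigl(k^{-1/2-1/m}\bigr).
\end{equation}
The only possible exponents are thus $\frac32,1,\frac56,\frac34,\dots$ A histogram on a regular grid with $k$ cells gives $k^{-1/d}$, and the Monte Carlo rate for $k$ samples is $k^{-1/2}$. Optimal moments beat both in every dimension.

\vspace{.2cm}
\noindent{\bf Moment information.} Generalized moment bounds have a long history in stochastic programming \cite{bw} and distributionally robust optimization \cite{wks}, including heavy-tailed demand \cite{ddn,klv}. That literature mostly treats the moment functions as given. Cristi, Russo and Zhang \cite{crz} recently showed that, without further restrictions, even the full sequence of power moments can be useless for stocking and pricing. For a search problem, Megow, Stein and Verschae \cite{msv} found that general linear measurements outperform power moments. Our lower bounds apply to all moment functions, however irregular.

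\vspace{.2cm}
\noindent{\bf Widths and approximate rank.} The closest earlier work is by Gopalan et al.~\cite{gopalan}. They show that $\varepsilon^{-2/3}$ statistics, up to logarithms, are necessary and sufficient to approximate all convex Lipschitz functions on $[0,1]$ within $\varepsilon$. The same exponent occurs in the theory of Sobolev widths that goes back to Kashin \cite{kashin}. So for one bounded random variable, \eqref{main} is essentially known. What is new is the exact rate for each individual program in any dimension, and the matching bound for decisions. The latter does not follow from the former, because a good decision need not require a good estimate of its cost.

\vspace{.2cm}
\noindent{\bf Our framework.} We first write the cost as a signed sum of maxima with as few arguments as possible. Such representations were studied by Wang and Sun \cite{ws} and Hertrich et al.~\cite{hertrich}, and Koutschan et al.~\cite{kps} characterized the least number of arguments. Our order differs from their invariant, since we may first subdivide decisions and demands separately. For the upper bound we apply Kashin's theorem to dyadic blocks of a Fourier series, a standard method in hyperbolic cross approximation \cite{dtu}. For the lower bound we show that finite differences turn any cost of order $m$ into a compactly supported bump in $m$ variables. This extends the reduction to an identity matrix in \cite{gopalan}. A pigeonhole argument then aligns the kinks of many bumps, so that an error in cost forces an equally large loss in the decision.

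\vspace{.2cm}
\noindent{\bf Contributions.} The results are the following.
\begin{itemize}
\item We prove \eqref{main} for every cost \eqref{cost}, assuming only a bounded $p$th power deviation with $p>1$ (Theorem~\ref{thm:gap}). The rate is attained by dispersion measures in the sense of \cite{klv}. Under a nondegeneracy condition it is also the rate of the minimax regret, and Scarf's minimax rule attains it (Theorem~\ref{thm:regret}).
\item We compute the order for several stocking models, and show that power deviations need exponentially many constraints for a given accuracy (Theorem~\ref{thm:power}). For pricing, plain tail probabilities already give the optimal rate (Theorem~\ref{thm:price}). We also settle the pricing conjecture of \cite{klv}: its first part holds and its second part fails.
\end{itemize}

\noindent{\bf Outline.} Section~\ref{sec:red} defines the order and describes it locally. Section~\ref{sec:rates} proves the main theorems. Section~\ref{sec:app} treats stocking and pricing, and Section~\ref{sec:con} lists open questions.

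\section{Reduction to max-operators}\label{sec:red}
We work under the following assumption.
\begin{assumption}
The decision set $\cQ\subseteq\R^n$ and the demand set $\cX\subseteq\R^d$ are polyhedra with nonempty interior. The cost has the form \eqref{cost} and is bounded below on $\cQ\times\cX$. Further, $\mu\in\operatorname{int}\cX$, $s>0$ and $p>1$.
\end{assumption}
Constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ may depend on these data, but not on $k$ or on the moment functions. Let
\[
\cP=\{P\text{ on }\cX:\ \E_P(X)=\mu,\ \E_P(|X-\mu|^p)\le s^p\},\qquad c_P(q)=\E_P(c(q,X)).
\]
A \emph{statistic} is a function $\varphi:\cX\to\R$ that is integrable under every $P\in\cP$. For a family $\Phi=(\varphi_1,\dots,\varphi_k)$ of statistics, the \emph{gap} and the \emph{minimax regret} are
\begin{align*}
W(\Phi)&=\sup\{c_P(q)-c_{P'}(q):\ q\in\cQ,\ P,P'\in\cP,\ \E_P\Phi=\E_{P'}\Phi\},\\
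R(\Phi)&=\inf_{\hat q}\ \sup_{P\in\cP}\Bigl(\E\, c_P\bigl(\hat q(\E_P\Phi)\bigr)-\inf_{q\in\cQ}c_P(q)\Bigr).
\end{align*}
Here $\hat q$ ranges over all rules, possibly randomized, that map moment values to decisions. Let $W_k$ and $R_k$ be the infima over all families of $k$ statistics.

Scarf's rule minimizes the worst-case cost over the distributions with the given moments, up to an arbitrarily small error. This worst-case cost lies between $c_P$ and $c_P+W(\Phi)$, and so
\begin{equation}\label{RW}
R(\Phi)\le W(\Phi).
\end{equation}

For $\cX=\R^d$, our rates remain valid if the dispersion must equal $s^p$, as in \cite{klv}. To see this, add $|x-\mu|^p$ to $\Phi$, and give the two distributions in each lower bound the same pair of distant atoms $\mu\pm z$ to supply the missing dispersion. Their effect on costs and revenues is $O(|z|^{1-p})$, which vanishes as $|z|\to\infty$.

\subsection{The order of a cost}
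An \emph{$r$-maximum} is a maximum of at most $r+1$ affine functions, called its pieces. A \emph{subdivision} of a polyhedron writes it as a finite union of polyhedra with nonempty interior, called cells.

\begin{definition}\label{def:order}
The \emph{order} of $c$ is the least $m\ge0$ for which $\cQ$ and $\cX$ have subdivisions such that, on each product of two cells, $c$ is a linear combination of $m$-maxima.
\end{definition}

Maxima can be shortened by the following identity, a form of the one used in \cite{ws,hertrich}.

\begin{lemma}\label{lem:radon}
Suppose $\sum_{i=0}^r\lambda_i\ell_i\ge0$ on a set $S$, where $\lambda\ne0$ and $\sum_i\lambda_i=0$. Then on $S$ the function $\max_i\ell_i$ is a linear combination of maxima of proper subfamilies.
\end{lemma}
\begin{proof}
Let $J=\{i:\lambda_i<0\}$. The inequality compares two weighted averages, so at each point of $S$ some $j\in J$ has $\ell_j\le\max_{i\notin J}\ell_i$. Pairing the subsets of $J$ that differ only in $j$ gives
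$\sum_{U\subseteq J}(-1)^{|U|}\max_{i\notin U}\ell_i=0$. The term $U=\emptyset$ is the full maximum.
\end{proof}

For functions on $\R^r$, let $\cH_j$ be the span of the maxima of at most $j+1$ linear forms. An interior point $(q^0,x^0)$ of $\cQ\times\cX$ is a \emph{critical point of order $r\ge1$} if in some neighborhood
\begin{equation}\label{crit}
c(q,x)=f\bigl(A(x-x^0)-B(q-q^0)\bigr)+\text{a linear combination of $(r-1)$-maxima},
\end{equation}
where $A\in\R^{r\times d}$ and $B\in\R^{r\times n}$ both have rank $r$, and $f\in\cH_r\setminus\cH_{r-1}$.

\begin{proposition}\label{prop:crit}
A cost of order $m\ge1$ has a critical point of order $m$. In particular, $m\le\min\{n,d\}$.
\end{proposition}
\begin{proof}
Take a representation as in Definition~\ref{def:order}, and consider a term $\max\{\ell_0,\dots,\ell_m\}$ with $m+1$ pieces. If the $x$-gradients of the pieces are affinely dependent, some combination $\sum\lambda_i\ell_i$ with $\lambda\ne0$ and $\sum\lambda_i=0$ depends on $q$ only. Subdivide $\cQ$ according to its sign, and shorten the term by Lemma~\ref{lem:radon}. Do the same with $q$ and $x$ interchanged. Afterwards, every term with $m+1$ pieces has affinely independent gradients in $x$ and also in $q$. Its \emph{spine}, the set where all pieces tie, is then of the form $\{Ax-Bq=t\}$ with $A$ and $B$ of rank $m$.

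Suppose the spine misses the interior of the product cell. The image of that interior under $(\ell_i-\ell_0)_{i=1}^m$ is convex and misses the origin, so it lies in a half-space through the origin. Lemma~\ref{lem:radon} again shortens the term. We may thus assume that all remaining spines meet the interior of their cell.

Within each product cell, group the terms with $m+1$ pieces by spine. The differences $\ell_i-\ell_0$ vanish on the spine, so each group sums to an affine function plus $f(Ax-Bq-t)$ with $f\in\cH_m$. If all these $f$ were in $\cH_{m-1}$, the order would be less than $m$. Take a group with $f\notin\cH_{m-1}$. Distinct spines have the same dimension, so its spine contains an interior point of the cell that lies on no other spine of that cell. Near this point, each term of another group has a piece that is never maximal and can be dropped. This gives \eqref{crit}.
\end{proof}

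\subsection{Isolating a bump}
Write $\Delta_vf(y)=f(y+v)-f(y)$ for functions on $\R^r$.

\begin{lemma}\label{lem:diff}
Let $f\in\cH_r$.
\begin{itemize}
\item[\rm(i)] If $\Delta_{v_1}\cdots\Delta_{v_N}f=0$ for some nonzero $v_1,\dots,v_N$, then $f\in\cH_{r-1}$.
\item[\rm(ii)] There are nonzero $v_1,\dots,v_N$ such that $\Delta_{v_1}^2\cdots\Delta_{v_N}^2f$ has compact support.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For $v\neq0$, let $f^v(y)=\lim_{j\to\infty}(f(y+jv)-jf(v))$. The limit retains in each maximum only the forms that are largest at $v$. If $r+1$ forms tie at $v$, they are affinely dependent and Lemma~\ref{lem:radon} applies. Hence $f^v\in\cH_{r-1}$.

We use induction on $N$, with $v=v_N$. If $N=1$, then $f$ has period $v$ and $f(v)=f(0)=0$, so $f=f^v$. If $N>1$, put $D=\Delta_{v_1}\cdots\Delta_{v_{N-1}}$. Since $Df$ has period $v$, we get $Df^v(y)=\lim_jDf(y+jv)=Df(y)$. Thus $D(f-f^v)=0$, and $f-f^v\in\cH_{r-1}$ by induction.

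(ii) Take the coordinate hyperplanes and all hyperplanes on which two distinct forms in $f$ agree. They cut $\R^r$ into pointed cones on which $f$ is linear. Let $v_1,\dots,v_N$ generate the extreme rays of these cones. Any $y$ is a nonnegative combination $\sum\theta_iv_i$ of the generators of its cone, and some $\theta_j\gtrsim|y|$.

Let $\eta$ be the normal of one of the hyperplanes. It has constant sign on the cone, so $|\eta\cdot y|\ge\theta_j|\eta\cdot v_j|$. Hence for large $|y|$, a ball of any fixed radius around $y$ meets only hyperplanes that contain $v_j$. In that ball $f$ is affine along segments parallel to $v_j$, and $\Delta_{v_j}^2$ annihilates it.
\end{proof}

\begin{proposition}\label{prop:bump}
Let $(q^0,x^0)$ be a critical point of order $r$. There are $u_1,\dots,u_L\in\R^d$, weights $\sigma_l$ with $\sum\sigma_l=0$ and $\sum\sigma_lu_l=0$, and a nonzero, continuous, piecewise linear function $\beta$ on $\R^r$ with compact support, such that
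\begin{equation}\label{bump}
\sum_{l=1}^L\sigma_l\,c(q,x+\varepsilon u_l)=\varepsilon\,\beta\Bigl(\frac{A(x-x^0)-B(q-q^0)}{\varepsilon}\Bigr)
\end{equation}
for all $(q,x)$ in a fixed neighborhood of $(q^0,x^0)$ and all small $\varepsilon>0$.
\end{proposition}
\begin{proof}
Up to an affine function, each $(r-1)$-maximum in \eqref{crit} depends on $x$ through at most $r-1$ linear forms. Their common kernel has larger dimension than $\ker A$, so it contains a vector $w$ with $Aw\ne0$. A second difference in $x$ along $w$ annihilates that term.

Collect one such $w$ for each term, and add preimages under $A$ of the vectors in Lemma~\ref{lem:diff}(ii). Apply to \eqref{crit} the product of the second differences along all $\varepsilon w$. By homogeneity of $f$, this gives \eqref{bump} with $\beta=\bigl(\prod_w\Delta^2_{Aw}\bigr)f$. Lemma~\ref{lem:diff} shows that $\beta$ is nonzero and compactly supported. The two conditions on $\sigma$ hold because second differences annihilate affine functions.
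\end{proof}

\section{Fundamental rates}\label{sec:rates}
For $m\ge1$ we write $\alpha=\frac12+\frac1m$. We treat a single max-operator first, and then the gap and the regret for general costs.

\subsection{Max-operator}
We use the theorem of Kashin \cite{kashin} in the sharp form of Garnaev and Gluskin \cite{gg}. For integers $1\le\kappa\le N$ there is a subspace $E\subseteq\R^N$ of dimension at most $\kappa$ such that
\begin{equation}\label{kgg}
\min_{a'\in E}\|a-a'\|_\infty\le C\sqrt{\log(eN/\kappa)/\kappa}\ \|a\|_2\qquad\text{for all }a\in\R^N,
\end{equation}
with $C$ an absolute constant. Taking real and imaginary parts extends this to $\mathbb{C}^N$.

\begin{proposition}\label{prop:max}
For every real $k\ge1$ there is a space $V$ of continuous functions on $\R^m$, with $\dim V\lesssim k$, such that each function
\[
y\mapsto\max\{t_0,\,y_1+t_1,\dots,y_m+t_m\},\qquad t\in\R^{m+1},
\]
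is within $O(k^{-\alpha})$ of an element of $V$, uniformly on $[-1,1]^m$.
\end{proposition}
\begin{proof}
We include the constants in $V$, so we may assume $\max_it_i=0$. The function is then at least $-1$, and any $t_i<-2$ can be raised to $-2$. It therefore suffices to approximate the translates of $M(y)=\max\{0,y_1,\dots,y_m\}$ by vectors in $[-2,2]^m$.

Let $\chi$ have period $10$, with $\chi=1$ on $[-6,0]$ and $\chi=0$ on $(0,4)$. On $[-3,3]^m$ we have $M=3-g$, where
\[
g(y)=\int_0^3\prod_{i=1}^m\chi(y_i-u)\,du
\]
is continuous and periodic. With $\xi_0=-\xi_1-\dots-\xi_m$, its Fourier coefficients satisfy
\[
|\hat g(\xi)|=\Bigl|\int_0^3e^{2\pi\mathrm{i}u\xi_0/10}\,du\Bigr|\prod_{i=1}^m|\hat\chi(\xi_i)|\lesssim\prod_{i=0}^m\frac1{1+|\xi_i|}.
\]
For a vector $j=(j_0,\dots,j_m)$ of nonnegative integers, let $g_j$ be the part of the Fourier series with $2^{j_i}\le1+|\xi_i|<2^{j_i+1}$ for all $i$. Let $j^*$ be a largest entry of $j$, and $\bar\jmath$ the sum of the other $m$ entries. Any $m$ of the frequencies $\xi_0,\dots,\xi_m$ are unimodular coordinates on $\mathbb{Z}^m$. So $g_j$ has $O(2^{\bar\jmath})$ terms, each of size $O(2^{-\bar\jmath-j^*})$. In particular, $g=\sum_jg_j$ uniformly.

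Change variables on the torus to the coordinates that omit the index of $j^*$. Each translate of $g_j$ then has degree less than $2^{j_i+1}$ in coordinate $i$. Sample it on the regular grid with $2^{j_i+3}$ points in that coordinate, which has $N=8^m2^{\bar\jmath}$ points in total. By Parseval's identity, the sample vector has Euclidean norm $O(2^{-j^*})$. Discrete convolution with the product de la Vall\'ee Poussin kernel recovers the polynomial from its samples, and this linear map has norm at most $3^m$ from $\ell_\infty$ to $L_\infty$.

Hence \eqref{kgg} gives, for each real $\kappa>0$, a space of trigonometric polynomials of dimension at most $\kappa$ that approximates all translates of $g_j$ with error
\begin{equation}\label{block}
e_j\lesssim(2^{\bar\jmath}/\kappa)^{\gamma}\,\kappa^{-1/2}\,2^{-j^*}\qquad\text{for both }\gamma=\tfrac1{2m}\text{ and }\gamma=\tfrac3{2m}.
\end{equation}
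For $\kappa<1$ this space is $\{0\}$, and for $\kappa\ge N$ the error is zero.

It remains to divide the dimensions among the blocks. Put
\[
\omega_j=|\bar\jmath-\log_2k|+(j^*-\bar\jmath/m),\qquad\kappa_j=k\,2^{-\omega_j/(8m)},
\]
and note that both terms of $\omega_j$ are nonnegative. Use \eqref{block} with $\gamma=\frac1{2m}$ if $2^{\bar\jmath}\ge k$, and with $\gamma=\frac3{2m}$ otherwise. Since $\gamma+\frac12\le2$,
\[
e_j\lesssim k^{-\alpha}\,2^{-|\bar\jmath-\log_2k|/(2m)}\,2^{-(j^*-\bar\jmath/m)}\,2^{\omega_j/(4m)}\le k^{-\alpha}\,2^{-\omega_j/(4m)}.
\]
If $\omega_j\le u$, every entry of $j$ is within $O(u)$ of $(\log_2k)/m$. So there are $O((1+u)^{m+1})$ such $j$, and therefore $\sum_j\kappa_j\lesssim k$ and $\sum_je_j\lesssim k^{-\alpha}$. Let $V$ consist of the real parts of the sum of all these spaces and the constants.
\end{proof}

\subsection{Tight bounds}
The next construction yields the lower bounds for both the gap and the regret. The affinity in part (ii) is needed only for the regret.

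\begin{proposition}\label{prop:hide}
Let $(q^0,x^0)$ be a critical point of order $r$, and fix a small $\rho>0$. For any $k\ge1$ functions $\Phi$, there are finitely supported distributions $F,G$ within distance $\rho$ of $x^0$, and a segment $[q^*-e,q^*+e]$ within distance $\rho$ of $q^0$, such that
\begin{itemize}
\item[\rm(i)] $F$ and $G$ have the same mean, and $\E_F\Phi=\E_G\Phi$;
\item[\rm(ii)] $c_F$ and $c_G$ are affine on the segment;
\item[\rm(iii)] $(c_F-c_G)(q^*+e)-(c_F-c_G)(q^*)\gtrsim k^{-1/2-1/r}$, with a constant depending on $\rho$.
\end{itemize}
\end{proposition}
\begin{proof}
Take $\beta$, $\sigma_l$ and $u_l$ from Proposition~\ref{prop:bump}. Fix a segment $y_0+\theta y_1$, $0\le\theta\le1$, along which $\beta$ is affine and strictly increasing. Fix $K$ such that this segment and the support of $\beta$ lie in $\{|y|<K/2\}$. Let $A^+$ and $B^+$ be right inverses of $A$ and $B$. For $i,j\in\{1,\dots,T\}^r$ put
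\[
x_{jl}=x^0+\varepsilon(KA^+j+u_l),\qquad q_i(\theta)=q^0+\varepsilon B^+(Ki-y_0-\theta y_1).
\]
Here $\varepsilon$ is a small constant multiple of $1/T$, so that all points are within distance $\rho$ and \eqref{bump} applies. It gives
\begin{equation}\label{ident}
\sum_l\sigma_l\,c(q_i(\theta),x_{jl})=\begin{cases}\varepsilon\beta(y_0+\theta y_1)&\text{if }j=i,\\0&\text{if }j\ne i.\end{cases}
\end{equation}

\emph{Aligning the kinks.} Let $H$ be the number of pairs of pieces in \eqref{cost}. The difference of a pair, evaluated at $(q_i(\theta),x_{jl})$, is affine in $\theta$. Its slope does not depend on $i,j,l$. If the slope is nonzero, the difference vanishes only at a point $\theta=\zeta(i,l)+\zeta'(j)$, where $\zeta'$ depends on neither $i$ nor $l$.

Cut $\R/\mathbb{Z}$ into $2HL$ equal arcs, and classify $j$ by the arcs that contain the numbers $\zeta'(j)$. There are at most $(2HL)^H$ classes. With $T=\lceil(2k(2HL)^H)^{1/r}\rceil$, some class contains a set $J$ of $2k$ indices, and $\varepsilon\asymp k^{-1/r}$.

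For a fixed $i$, all zeros with $j\in J$ lie, modulo $1$, in $HL$ arcs of total length at most $\frac12$. So $[0,1]$ contains an interval of length $1/(2HL+2)$ on which no difference changes sign. On this interval $c(q_i(\theta),x_{jl})$ is affine in $\theta$, for all $j\in J$ and all $l$.

\emph{Matching the moments.} For $a\in\R^J$ let $\nu_a=\sum_{j\in J}\sum_la_j\sigma_l\delta_{x_{jl}}$. This signed measure annihilates affine functions. The condition $\int\Phi\,d\nu_a=0$ defines a subspace of dimension at least $k$. The orthogonal projection onto that subspace has trace at least $k$, so some diagonal entry, say the $i$th, is at least $\frac12$. Let $a$ be the $i$th column. Then $a_i=\|a\|_2^2\ge\frac12$, and so
\[
\|a\|_1\le\sqrt{2k}\,\|a\|_2\le2\sqrt k\,a_i.
\]
By \eqref{ident}, $\nu_a\ne0$. Write $\nu_a=Z(F-G)$, with $F$ and $G$ its normalized positive and negative parts. Then (i) holds, $Z\lesssim\sqrt k\,a_i$, and
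\[
(c_F-c_G)(q_i(\theta))=\frac{\varepsilon a_i}{Z}\,\beta(y_0+\theta y_1),\qquad\frac{\varepsilon a_i}{Z}\gtrsim k^{-1/2-1/r}.
\]
The image under $q_i$ of the interval found above is a segment that satisfies (ii) and (iii).
\end{proof}

\begin{theorem}\label{thm:gap}
Let $c$ have order $m$. If $m=0$, then $W_k=0$ for all large $k$. If $m\ge1$, then
\[
W_k\asymp k^{-1/2-1/m},
\]
and $m$ is the largest order of a critical point. This rate is attained by statistics that are smooth, strictly convex and superlinear.
\end{theorem}
\begin{proof}
Translate so that $\mu=0$. Take the subdivisions of Definition~\ref{def:order}, and make the cells of $\cX$ disjoint by removing overlaps. If $m=0$, the probabilities and partial means of these cells determine $c_P$. Now let $m\ge1$.

\emph{Upper bound.} Let $S_0=\{|x|\le1\}$, let $S_i=\{2^{i-1}<|x|\le2^i\}$ for $i\ge1$, and put $k_i=k\,2^{-i(p-1)/\alpha}$. Each of the finitely many $m$-maxima that represent $c$ has the form
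\[
a\cdot x+\max\{t_0,(Ax)_1+t_1,\dots,(Ax)_m+t_m\},
\]
where only $t$ depends on $q$. If $k_i\ge1$, rescaling Proposition~\ref{prop:max} gives $O(k_i)$ functions whose span approximates all these terms on $S_i$ within $O(2^ik_i^{-\alpha})$. As statistics we take these functions, multiplied by the indicators of $S_i$ and of each cell of $\cX$.

On the shells with $k_i<1$, approximate $c(q,x)$ by $c(q,0)$. The error is $O(2^i)$, which is again $O(2^ik_i^{-\alpha})$, and the indicator of their union is the only statistic needed.

In total we have $O(k)$ statistics, because $p>1$. Since $2^ik_i^{-\alpha}=2^{ip}k^{-\alpha}$, for every $q\in\cQ$ their span contains a function $v_q$ with
\begin{equation}\label{weighted}
|c(q,x)-v_q(x)|\lesssim k^{-\alpha}(1+|x|^p)\qquad\text{for all }x\in\cX.
\end{equation}
Taking expectations gives $W(\Phi)\lesssim k^{-\alpha}$. As $W(\Phi)\lesssim1$ for every $\Phi$, we may divide $k$ by a constant and conclude that $W_k\lesssim k^{-\alpha}$.

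\emph{Convex statistics.} The statistics above are bounded on $\R^d$ and constant outside a ball. Replace each $\varphi$ by $x\mapsto\E\,\varphi((1-\varepsilon)x+\varepsilon Y)$, where $\varepsilon=k^{-\alpha}/2$ and $Y$ has a smooth density with compact support in $\cX$. This preserves \eqref{weighted}, because $c$ is Lipschitz and $\cX$ is convex. The new statistics are smooth and have compactly supported Hessians. Now add the statistic $\psi(x)=(1+|x|^2)^{p/2}$, whose Hessian is positive definite, and add a large multiple of $\psi$ to each of the others. No information is lost, and all statistics become strictly convex and superlinear.

\emph{Lower bound.} Take $F$ and $G$ from Proposition~\ref{prop:hide}, at a critical point of order $r$. Let $z=-\lambda\E_F(X)/(1-\lambda)$. For a small constant $\lambda>0$, both $\lambda F+(1-\lambda)\delta_z$ and $\lambda G+(1-\lambda)\delta_z$ belong to $\cP$. They have the same moments, so part (iii) gives $W_k\gtrsim k^{-1/2-1/r}$. Comparison with the upper bound shows that $r\le m$, and Proposition~\ref{prop:crit} provides a critical point with $r=m$.
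\end{proof}

\subsection{Regret}
A lower bound on regret needs some condition. For instance, if stock is so expensive that ordering nothing is always optimal, the regret is zero.

Call $q^0\in\operatorname{int}\cQ$ \emph{balanced} if there is a finitely supported distribution $\sum_iw_i\delta_{z_i}$, with $w_i>0$ and $z_i\in\operatorname{int}\cX$, that has the following properties. Its mean is $\mu$, and $\sum w_i|z_i-\mu|^p<s^p$. The cost is affine near each $(q^0,z_i)$. Finally, the gradients $g_i=\nabla_qc(q^0,z_i)$ span $\R^n$ and satisfy $\sum w_ig_i=0$. In words, $q^0$ is optimal for some admissible demand, and it involves a trade-off in every direction.

\begin{condition}\label{cond}
There is a critical point $(q^0,x^0)$ of order $m$ such that $q^0$ is balanced.
\end{condition}

\begin{lemma}\label{lem:complete}
Let $q^0$ be balanced. There is $\rho>0$, and for each $C_0$ there is $\lambda>0$, such that the following holds. Let $F,G$ be finitely supported distributions on $\cX$ with equal means, $\E_F\Phi=\E_G\Phi$, and $p$th absolute moments about $\mu$ at most $C_0$. If $q^*\pm e$ are within distance $\rho$ of $q^0$, then
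\[
R(\Phi)\ge\frac\lambda2\Bigl(\bigl[c_F(q^*)-c_F(q^*-e)\bigr]-\bigl[c_G(q^*+e)-c_G(q^*)\bigr]\Bigr).
\]
\end{lemma}
\begin{proof}
Choose $\rho$ such that, for every $i$, the product of the $\rho$-balls around $q^0$ and $z_i$ lies in $\cQ\times\cX$ and $c$ is affine on it. Let $g$ be a subgradient of $(c_F+c_G)/2$ at $q^*$. It is bounded by the Lipschitz constant of $c$.

The map $w'\mapsto(\sum w_i',\sum w_i'g_i)$ is onto $\R^{1+n}$. So there is $w'=w+O(\lambda)$ with $\sum w_i'=1$ and $(1-\lambda)\sum w_i'g_i=-\lambda g$. Put
\[
P_0=\sum_iw_i'\delta_{z_i+z},\qquad F'=\lambda F+(1-\lambda)P_0,\qquad G'=\lambda G+(1-\lambda)P_0,
\]
where the shift $z=O(\lambda)$ makes the mean of $F'$ and $G'$ equal to $\mu$. For small $\lambda$, depending only on $C_0$ and the data, we have $w'>0$, $|z|<\rho$ and $F',G'\in\cP$.

By construction, $q^*$ minimizes the convex function $c_{F'}+c_{G'}$. So for any decision, the regrets under $F'$ and $G'$ sum to at least
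\[
c_{F'}(q^*)-c_{F'}(q^*-e)+c_{G'}(q^*)-c_{G'}(q^*+e).
\]
The contribution of $P_0$ cancels, since $c_{P_0}$ is affine on the $\rho$-ball. A rule receives the same input under $F'$ and $G'$, so under one of them its expected regret is at least half of this sum.
\end{proof}

\begin{theorem}\label{thm:regret}
Let $c$ have order $m\ge1$. Scarf's rule with the statistics of Theorem~\ref{thm:gap} has regret $O(k^{-1/2-1/m})$. Under Condition~\ref{cond} this is optimal among all statistics and all randomized rules:
\[
R_k\asymp k^{-1/2-1/m}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{RW}. For the lower bound, apply Lemma~\ref{lem:complete} to the distributions of Proposition~\ref{prop:hide}. By part (ii), $c_F(q^*)-c_F(q^*-e)=c_F(q^*+e)-c_F(q^*)$. The expression in the lemma is therefore the one bounded in part (iii).
\end{proof}

\section{Applications}\label{sec:app}

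\subsection{Robust stocking}
In many models the cost depends only on the mismatch $y=x-q$. Condition~\ref{cond} then holds automatically.

\begin{corollary}\label{cor:net}
Let $\cQ=\cX$ and $c(q,x)=Q(x-q)$, where $Q(y)=\max_ia_i\cdot y$ is positive for $y\ne0$. Then $1\le m\le d$ and $R_k\asymp W_k\asymp k^{-1/2-1/m}$, for all $\mu$, $s$ and $p>1$.
\end{corollary}
\begin{proof}
The cost is not affine near any point $(q,q)$, and almost all such points are interior to a product cell. Hence $m\ge1$.

We may take the $a_i$ to be the vertices of their convex hull, which has the origin in its interior. They span $\R^d$, and $\sum w_ia_i=0$ for some positive probability weights. Choose a short vector $y_i$ at which only $a_i$ attains the maximum. Then $q^0=\mu-\sum w_iy_i$ is balanced, with $z_i=q^0+y_i$. If $(q',x')$ is a critical point of order $m$, then so is $(q^0,q^0+\varepsilon(x'-q'))$ for small $\varepsilon>0$, by translation invariance and homogeneity.
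\end{proof}

To compute orders we use the known fact \cite{hertrich} that $M=\max\{0,y_1,\dots,y_r\}$ is not in $\cH_{r-1}$. Here is a short proof. Each element of $\cH_{r-1}$ is annihilated by a product of second differences. No such product annihilates the distribution $\partial_1\cdots\partial_r(\partial_1+\dots+\partial_r)M=\pm\delta_0$.

In the following examples all cost parameters are positive.

\vspace{.2cm}
\noindent{\bf Single newsvendor.} Here $Q(y)=by^++hy^-$. The order is $1$, and $R_k\asymp k^{-3/2}$.

\vspace{.2cm}
\noindent{\bf Transshipment.} Take two such newsvendors, and let the second ship to the first at unit cost $\tau<b+h$. This saves $(b+h-\tau)\min\{y_1^+,y_2^-\}$, where
\[
\min\{y_1^+,y_2^-\}=y_1^++y_2^--\max\{0,y_1,-y_2\}.
\]
So $m=2$ and $R_k\asymp k^{-1}$. If shipments may go both ways at cost $\tau$, the saving is $(b+h-\tau)(y_1^++y_2^+-(y_1+y_2)^+)$. Then $m=1$ and $R_k\asymp k^{-3/2}$. The more flexible system needs less information.

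\vspace{.2cm}
\noindent{\bf Assembly and appointments.} Planning the lead times of $d$ components costs $Q=bM+\sum_ih_i(M-y_i)$, with $M=\max\{0,y_1,\dots,y_d\}$. Scheduling $d$ appointments costs $Q=b\sum_jV_j+h(V_d-\sum_jy_j)$, with $V_0=0$ and $V_j=(V_{j-1}+y_j)^+$. Here $V_j$ is a $j$-maximum, and $V_d$ equals $M$ after an invertible change of variables. Both models have $m=d$ and $R_k\asymp k^{-1/2-1/d}$.

\subsection{Power deviations}
A natural way to refine the ambiguity set of \cite{klv} is to add more power deviations. This turns out to be exponentially inefficient. The proof rests on an analogue for exponential sums of a polynomial inequality of Nevai and Totik \cite{nt}.

\begin{lemma}\label{lem:exp}
Let $v(t)=\sum_{j=1}^Na_je^{\gamma_jt}$ be real, with $N\ge2$ and $0\le\gamma_j\le\frac12$. If $|v(t)|\le1+e^{t/2}$ on $\R$, then $|v'(t)|\le C\log N$ on $[0,1]$, with $C$ an absolute constant.
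\end{lemma}
\begin{proof}
The function $g=v/\cosh$ has bounded $L_1$ and $L_\infty$ norms. Put $w=e^{-\pi\xi}$. The identity $\int e^{zt}/\cosh t\,dt=\pi/\cos(\pi z/2)$, valid for $|\operatorname{Re}z|<1$, gives
\[
\hat g(\xi)=\int g(t)e^{-\mathrm{i}\xi t}\,dt=\frac{\sqrt w\,U(w)}{\prod_j(1+e^{-\mathrm{i}\pi\gamma_j}w)}
\]
for a polynomial $U$ of degree less than $N$. For $0\le w\le1/N$, the denominator has modulus between $1$ and $e$, so $|wU(w)|\lesssim1$. Markov's inequality for polynomials bounds the derivative of $wU(w)$ on this interval by $O(N^3)$. Hence $|U|\lesssim N^3$ there. As $g$ is real, $|\hat g(\xi)|\lesssim N^3e^{-\pi|\xi|/2}$ for $|\xi|\ge(\log N)/\pi$.

Let $T=4\log N$. Fix a Schwartz function $\psi$ with $\hat\psi=1$ on $[-1,1]$, and let $\psi_T(t)=T\psi(Tt)$. Then
\[
\|g'\|_\infty\lesssim\|g*\psi_T'\|_\infty+\int_{|\xi|>T}|\xi\hat g(\xi)|\,d\xi\lesssim T.
\]
The claim follows from $v=g\cosh$.
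\end{proof}

\begin{theorem}\label{thm:power}
Consider the single newsvendor with $\cQ=\cX=\R$. Let $\Phi$ consist of $k\ge2$ functions of the form $|x-\mu|^\gamma$, $((x-\mu)^+)^\gamma$ or $((x-\mu)^-)^\gamma$, with arbitrary exponents $\gamma\in(0,p]$. Then $W(\Phi)\ge R(\Phi)\gtrsim1/\log k$.
\end{theorem}
\begin{proof}
The proof of Corollary~\ref{cor:net} gives a balanced point $q^0>\mu$. Substitute $x(t)=\mu+(q^0-\mu)e^{t/(2p)}$. The functions $1$, $x$ and $\Phi$ then span a space of exponential sums as in Lemma~\ref{lem:exp}, with $N\le k+2$. Give it the norm $\sup_t|v(t)|/(1+e^{t/2})$.

Let $t_1$ be a small constant multiple of $1/\log k$. By the lemma, the functional $v\mapsto v(0)-v(t_1)$ has norm at most $\frac14$. The dual unit ball is the closed convex hull of the signed, weighted point evaluations. Since the space is finite-dimensional, the functional is represented by a finitely supported signed measure $\nu$ with $\int(1+e^{t/2})\,d|\nu|\le\frac12$.

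The measures $\delta_0+\nu^-$ and $\delta_{t_1}+\nu^+$ thus agree on the space, and have the same mass $Z\in[1,\frac32]$. Normalize them and map them through $x(t)$. This gives $F$ and $G$ as in Lemma~\ref{lem:complete}, with $C_0$ independent of $\Phi$. Take $q^*-e=x(0)$ and $q^*+e=x(t_1)$, so that $e\asymp1/\log k$. On this segment, $c(\cdot,x(0))$ has slope $h$ and $c(\cdot,x(t_1))$ has slope $-b$. All other atoms give slopes of size at most $b+h$. The expression in Lemma~\ref{lem:complete} is therefore at least $e(b+h)/(2Z)$.
\end{proof}

\subsection{Robust pricing}
Let $\cX=\R$ or $[0,\infty)$, and let $\mu>0$. A price $r>0$ earns $\REV(r,P)=rP(X\ge r)$, and $\OPT(P)=\sup_r\REV(r,P)$. As in \cite{gpt,klv}, we judge a pricing rule by the supremum over $\cP$ of $\OPT(P)$ divided by its expected revenue. Let $\mathrm{APX}_k$ be the infimum of this ratio over all $k$ statistics and all randomized rules. Revenue is discontinuous in the valuation, and here the choice of statistics cannot improve on the rate of a histogram.

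\begin{theorem}\label{thm:price}
We have $\mathrm{APX}_k-1\asymp1/k$. This rate is attained by tail probabilities on a geometric grid.
\end{theorem}
\begin{proof}
H\"older's inequality gives $\mu/2\le\E(X-\mu/2)^+\le(s+\mu/2)P(X\ge\mu/2)^{1-1/p}$. So $\OPT\ge r_0$ on $\cP$, for some $r_0>0$. Prices below $r_0$ earn less than $r_0$. By Markov's inequality, so do prices above some $T>r_0$. Let $\gamma=(T/r_0)^{1/k}$, observe $P(X\ge r_0\gamma^j)$ for $0\le j<k$, and post the best grid price. The ratio is at most $\gamma=1+O(1/k)$.

For the lower bound, fix a small $a\in(0,\mu/10]$. Put $\varepsilon=a/(k+3)$ and $x_j=\mu-2a+j\varepsilon$ for $0\le j\le k+2$. Some nonzero signed measure on these points annihilates $1$, $x$ and $\Phi$. Its normalized positive and negative parts have equal moments and disjoint supports; a similar device is used in \cite{crz}. Mix both with the same atom at $2\mu$, of mass at most $2a/\mu$, so that the mean is $\mu$. For small $a$, the resulting $F$ and $G$ belong to $\cP$.

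A price $r>x_{k+2}$ earns at most $4a\le\OPT/2$ under both. For any other price, let $x_j$ be the first grid point with $x_j\ge r$. One of $F$ and $G$ has no mass in $[r,x_j+\varepsilon)$, and under it the price $x_j+\varepsilon$ earns at least $1+\varepsilon/\mu$ times as much as $r$. Hence, for every $r$,
\[
\frac{\REV(r,F)}{\OPT(F)}+\frac{\REV(r,G)}{\OPT(G)}\le2-\frac{\varepsilon}{2\mu}.
\]
Averaging over a random price gives $\mathrm{APX}_k\ge1+\varepsilon/(4\mu)$.
\end{proof}

We finish with deterministic prices and no additional statistics. Let $\mu=1$ and $\E|X-1|^p=s^p$. By \cite[Proposition 4.1]{klv}, a price $r<1$ has ratio $\max\{1/w_2,v_2/r\}$. Here $v_2$ and $w_2$ are the upper atom and its mass in the feasible two-point distribution with lower atom $r$. Let $\rho_1$ be the price at which the two terms are equal, and let $\rho_2$ minimize $v_2/r$. Conjecture 4.1 of \cite{klv} has two parts. For $p<2$, there should be a threshold $t(p)$ with $\rho_1<\rho_2$ if $s<t(p)$ and $\rho_2<\rho_1$ if $s>t(p)$. For $p\ge2$, the price $\rho_1$ should always be optimal.

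\begin{proposition}
The first part holds for all $1<p<2$. The second part fails for $p=5$.
\end{proposition}
\begin{proof}
Let $z=(v_2-1)/(1-r)$ and $N(z)=((z+z^p)/(1+z))^{1/p}$. The function $N$ increases from $0$ to $\infty$. The dispersion constraint reads $(1-r)N(z)=s$, so $z$ increases with $r$, and
\[
\frac1{w_2}=1+z,\qquad\frac{v_2}r=1+\frac{s(1+z)}{N(z)-s}.
\]
These are equal when $s=zN(z)/(1+2z)$, which defines an increasing bijection of $(0,\infty)$. The derivative of $v_2/r$ has the sign of $N-s-(1+z)N'$. At $\rho_1$, this is the sign of $1/(1+2z)-N'/N$, and hence of $-D(z)$, where
\[
D(z)=1+pz^{p-1}+(2-p)z+(2p-1)z^p-pz^2-(2-p)z^{p+1}.
\]
For $1<p<2$, the function $N$ is a weighted geometric mean of the concave functions $z/(1+z)$ and $(1+z^{p-1})^{1/(p-1)}$. It is therefore concave, and $N-s-(1+z)N'$ is nondecreasing. So $\rho_1<\rho_2$ if $D>0$, and $\rho_2<\rho_1$ if $D<0$. Since $D(z)/z^p$ decreases strictly from $\infty$ to $-\infty$, there is a single threshold.

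For $p=5$ and $s=\frac14(17/48)^{1/5}$, the terms are equal at $z=\frac12$, where $D=-71/64$. Both terms are then strictly increasing at $\rho_1$, so a slightly lower price is better.
\end{proof}

\section{Conclusion and future research}\label{sec:con}
For a two-stage linear program with random right-hand side, one integer determines the rate at which moment information can tighten distribution-free bounds. The same integer governs regret when the decision involves a genuine trade-off. Heavy tails leave this rate unchanged, although power deviations come nowhere near it.

Several questions remain. Our constants depend on the program and may grow exponentially with its dimension. The statistics come from the probabilistic construction behind \eqref{kgg}, and we assumed that their expectations are known exactly. It would be useful to have explicit statistics with the same rate, and to know how much estimation error they tolerate. We have also not classified the regret when Condition~\ref{cond} fails.

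\end{document}
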